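# Lipschitz Flows for Compact-Valued Lipschitz Differential Inclusions in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The dynamics of a control problem can be described by a family of vector fields or by a differential inclusion $\dot x\in F(t,x)$. If $F$ is Lipschitz in $x$ and has compact convex values, the second description reduces to the first, because every trajectory is an integral curve of a Lipschitz selection (cf. [1], Chapter 9). Without convexity there may be no continuous selection at all. This is the usual reason for regarding inclusions as the more general object.

Sussmann [14] disputed that view. Building on work of Bressan [2], he pointed out that lower semicontinuous inclusions have many discontinuous selections that behave like *continuous* vector fields. These suffice for the needle variations of the maximum principle. The reference trajectory, however, calls for a selection that behaves like a *Lipschitz* vector field, and none is produced in [14]. Instead, the flow of a selection of the convex hull is approximated by continuous families of true trajectories, and multidifferentials are used to handle the approximations.

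The purpose of this paper is to prove that the missing vector fields exist in the compact-valued Lipschitz case. Let $F$ have nonempty compact values in $\mathbb R^n$. Assume that $K=\operatorname{co}F$ is measurable in $t\in[0,T]$, integrably bounded, and Lipschitz in $x$ with an integrable constant $\ell(t)$. We prove the following.

(I) There is a selection $f$ of $F$, whose values are extreme points of $K$, such that every Cauchy problem for $\dot x=f(t,x)$ has exactly one Carathéodory solution. *The flow maps are bi-Lipschitz homeomorphisms of $\mathbb R^n$*, with constants at most $2\exp(C\int\ell)$, where $C$ depends only on $n$.

(II) Every trajectory of the inclusion is an integral curve of a selection of $F$ whose flow has these properties.

(III) The flow of any integrably Lipschitz selection of $K$ is a limit of flows of extreme-point selections with a common Lipschitz bound. The flows converge uniformly, and their derivatives with respect to the initial point converge in $L^p$ for $1\le p<\infty$.

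Thus the conclusions of the Cauchy–Lipschitz theorem hold for suitable selections of a nonconvex inclusion, and the relaxation theorem holds for flows together with their linearizations.

The earlier results in this direction give continuity. Filippov [8] showed that the *set* of trajectories depends on the initial point in a Lipschitz way. Cellina [5] and Colombo, Fryszkowski, Rzeżuchowski and Staicu [6] selected one trajectory continuously, and Fryszkowski and Rzeżuchowski [9] proved a continuous relaxation theorem. Closest to our work are the theorems of Bressan [3] and of Bressan and Crasta [4], which give selections of $F$, and of its extreme points, generating a *continuous* flow. To our knowledge, even the existence of a trajectory depending on the initial point in a Lipschitz way, for the uniform norm, was not known in this generality. Unlike [6, 9], we do not treat unbounded values or Banach spaces. Nor do we treat the pseudolipschitz inclusions allowed in [14].

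Two examples show what is involved.

**Example 1.1** For $z$ in the unit disc of $\mathbb C$, let $F(z)=\{w:w^2=z|z|\}$. This map is Lipschitz. It has no continuous selection near $0$, because a turn around the origin exchanges its two values.

**Example 1.2** In $\mathbb R^4$, with coordinates $(x_1,x_2,x_3,y)$ and $|y|\le1$, let
$$F=\{(\pm1,0,|y|,0),\ (0,\pm1,-|y|,0)\},\qquad g=(0,0,y,0).$$
Then $g$ is a smooth selection of $\operatorname{co}F$. The convex hull is a tetrahedron that flattens to a square at $y=0$.

Example 1.1 shows that the fields in (I) must in general be discontinuous. Example 1.2 will show that (III) is false for $p=\infty$, even if the Lipschitz bound is dropped.

The second example also explains the difficulty of the proof. One would like to push the velocities toward the extreme points by a sequence of faster and faster oscillations. Each step may add a fixed amount to the growth rate of the linearized flow, however small the step is, and infinitely many steps are needed. We arrange the construction so that a step is costly at $(t,x)$ only when it detects a new dimension of $K(t,x)$, one that was too thin to be seen at the preceding scales. At any given point this can happen only a bounded number of times.

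Several tools are borrowed. Measuring perturbations by their integrals along all Lipschitz curves goes back to [3, 4]. The oscillations are those of the chattering lemma [10] and of convex integration [11]. The passage from weak to pointwise convergence by a choice of scales follows [12], and the use of farthest points is classical [7]. The new ingredients are Lemma 2.1 and the counting argument of Lemma 5.1.

## 2 Some facts about convex sets

We write $B$ for the closed unit ball of $\mathbb R^n$, $\mathcal K$ for the space of nonempty compact convex sets, and $d_H$ for the Hausdorff distance. The letter $C$ denotes constants that depend only on $n$.

The *Steiner point* $\operatorname{st}(K)$ lies in the relative interior of $K$, commutes with isometries, and is $n$-Lipschitz on $\mathcal K$ (cf. [13], §1.7). The map $(K,v)\mapsto K\cap(v+2\operatorname{dist}(v,K)B)$ is Lipschitz with constant $5$ ([1], Lemma 9.4.2). Put $L=5n$ and
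$$S(K,v)=\operatorname{st}\big(K\cap(v+2\operatorname{dist}(v,K)B)\big).$$
Then

- (S.1) $S(K,v)\in K$ and $|S(K,v)-v|\le2\operatorname{dist}(v,K)$,
- (S.2) $|S(K,v)-S(K',v)|\le L\,d_H(K,K')$,
- (S.3) $S(UK,v)=US(K,v)$ for every isometry $U$ that fixes $v$.

For $P\in\mathcal K$, let $\Pi_P$ be the orthogonal projection onto the linear space parallel to the affine hull of $P$. A point $u\in P$ has *depth* $r$ in $P$ if $P$ contains all points of its affine hull within distance $r$ of $u$.

The first lemma says that if $K$ is nearly flat, and $v$ is far from its rim, then $S$ moves $v$ almost perpendicularly to $K$.

**Lemma 2.1** *Suppose that $u$ has depth $r$ in $P$, $d_H(K,P)\le\eta$ and $|v-u|\le b$, where $0\le\eta\le b$ and $0<b\le r/20$. Then*
$$|\Pi_P(S(K,v)-v)|\le16L\,\eta b/r .$$

*Proof.* Take $u$ as the origin and write $\Pi=\Pi_P$. Every $w\in K$ satisfies $|w-\Pi w|\le\eta$. Comparison of support functions shows that $\Pi K$ contains the ball of radius $r-\eta$ in the range of $\Pi$. Let
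$$K'=\{w\in K:|\Pi(w-v)|\le4b\}.$$
Since $\operatorname{dist}(v,K)\le2b$, we have $S(K,v)=S(K',v)$.

Consider the reflection $Uw=w-2\Pi(w-v)$, and put $\theta=16b/r\le 1$. For $w\in K'$ we have $|\Pi w|\le5b$ and $|Uw-w|\le8b$. Hence $\Pi w+(Uw-w)/\theta$ has norm at most $3r/4$, so it equals $\Pi w''$ for some $w''\in K$. The point $w'=(1-\theta)w+\theta w''$ satisfies $\Pi w'=\Pi Uw$. It therefore belongs to $K'$, and $|w'-Uw|\le2\theta\eta$.

As $U$ is an isometric involution, $d_H(K',UK')\le2\theta\eta$. By (S.2) and (S.3),
$$2|\Pi(S(K',v)-v)|=|S(K',v)-S(UK',v)|\le2L\theta\eta .\qquad\square$$

Fix $R\ge1$. For $0\le j\le n$, let $d_j(K)$ be the distance from $K$ to the set of members of $\mathcal K$ of dimension at most $j$. This distance is attained, and $d_0\ge\dots\ge d_n=0$. Put $d_{-1}=\infty$ and, for $a>0$,
$$\mathcal P(a)=\{P\in\mathcal K:\ P\subseteq(R+1)B,\ d_{\dim P-1}(P)\ge a\}.$$

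**Lemma 2.2** *(i) There is $r(a)>0$ such that $\operatorname{st}(P)$ has depth $r(a)$ in $P$ for all $P\in\mathcal P(a)$.*

*(ii) Let $K\subseteq RB$ and $0<2a'\le a\le1$. If no $d_j(K)$ lies in $(a',a]$, then $d_H(K,P)\le a'$ for some $P\in\mathcal P(a/2)$.*

*Proof.* If (i) fails, there are sets $P_\nu\in\mathcal P(a)$ of one dimension $j\ge1$, and unit vectors $p_\nu$ in their direction spaces $T_\nu$, such that $\max_{w\in P_\nu}\langle p_\nu,w-\operatorname{st}(P_\nu)\rangle\to0$. Pass to limits $P$, $T_\infty$, $p$ along a subsequence. The set $P$ lies in a translate of $T_\infty$ and $d_{j-1}(P)\ge a$, so $T_\infty$ is its direction space. But $\operatorname{st}(P)$ maximizes $\langle p,\cdot\rangle$ on $P$, which is impossible for a relative interior point.

For (ii), take the least $j$ with $d_j(K)\le a'$, and a nearest set $P$ of dimension at most $j$. Then $d_{j-1}(P)\ge a-a'\ge a/2$. $\square$

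For $0<\sigma\le 1$ write $K^\sigma=(1-\sigma)K+\sigma\operatorname{st}(K)$. These sets decrease as $\sigma$ increases, and
$$d_H(K^\sigma,P^\sigma)\le n\,d_H(K,P).\tag{2.1}$$
If $P\in\mathcal P(a)$, every point of $P^\sigma$ has depth $\sigma r(a)$ in $P$.

Finally, for $Q\ge R$ and $K\subseteq RB$, define
$$\mu_K(q)=\max_{w\in K}|w-q|^2,\qquad \Delta_Q(v,K)=\min_{|q|\le Q}\big(\mu_K(q)-|v-q|^2\big).$$
For $v\in RB$, the function $\Delta_Q$ is $4Q$-Lipschitz in each argument. Let $\operatorname{Far}_Q(K)$ be its zero set in $K$. If $p$ is a unit vector and $e$ is a point of $K$ farthest from $-Qp$, then $e\in\operatorname{Far}_Q(K)$ and $\langle p,e\rangle\ge\langle p,w\rangle-R^2/(2Q)$ for all $w\in K$. Therefore
$$d_H(\operatorname{co}\operatorname{Far}_Q(K),K)\le R^2/Q.\tag{2.2}$$

## 3 Mixtures of vector fields

Let $I=[0,T]$. In Sections 3 to 5 we make the following normalized assumptions.

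- (N.1) $K:I\times\mathbb R^n\to\mathcal K$ is measurable in $t$ and $1$-Lipschitz in $x$, and $K(t,x)\subseteq RB$.
- (N.2) $g$ is a selection of $K$, measurable in $t$ and $1$-Lipschitz in $x$.

We write $\Phi^f_{t,s}$ for the flow map of a field $f$ from time $s$ to time $t$. The symbols $D$ and $\nabla$ refer to $x$. Let $\mathcal Y$ be the convex set of all $R$-Lipschitz curves $y:I\to\mathbb R^n$. For a bounded Lebesgue$\times$Borel measurable map $h$, put
$$\|h\|_*=\sup\Big\{\Big|\int_s^th(\tau,y(\tau))\,d\tau\Big|:\ y\in\mathcal Y,\ s,t\in I\Big\}.$$

We use two standard consequences of Gronwall's inequality. The second also requires an integration by parts.

- (G.1) If $f$ is $\Lambda$-Lipschitz in $x$ and $y\in\mathcal Y$ is an integral curve of $\tilde f$ between $s$ and $t$, then $|y(t)-\Phi^f_{t,s}(y(s))|\le e^{\Lambda T}\|\tilde f-f\|_*$.
- (G.2) If two matrix functions $M,\tilde M$ on $I$ are bounded by $\Lambda$, their fundamental solutions differ by at most $c(\Lambda,T)\sup_t|\int_0^t(M-\tilde M)|$.

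**Lemma 3.1** *Let $G(t,x,u)$ be bounded, measurable in $t$, continuous in $(x,u)$, and $1$-periodic with mean zero in $u$. Suppose it vanishes for $x$ outside a compact set. Then $\|G(t,x,Nt)\|_*\to0$ as $N\to\infty$.*

*Proof.* The curves that meet the compact set form a compact subset of $\mathcal Y$. By dominated convergence, the corresponding functions $t\mapsto G(t,y(t),\cdot)$ form a compact subset of $L^1(I;X)$, where $X$ is the space of continuous periodic functions of mean zero. The linear maps $w\mapsto\int_s^tw(\tau)(N\tau)\,d\tau$ have norm at most $1$ on $L^1(I;X)$. They tend to zero on step functions, uniformly in $s,t$. Hence they tend to zero uniformly on compact sets. $\square$

A *branch* is a selection of $K$ that is measurable in $t$ and $L$-Lipschitz in $x$. A *mixture* is a finite family of branches $h_i$ together with weights $\theta_i(t,x)\ge0$ of sum $1$. The weights are required to be measurable in $t$ and $C^1$ in $x$, with bounded gradients. The branch $h_i$ is *active* at $(t,x)$ if $\theta_i(t,x)>0$. The *field* and the *switching matrix* of a mixture are
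$$f=\sum_i\theta_ih_i,\qquad A=\sum_ih_i\otimes\nabla\theta_i .$$
The field is a Lipschitz selection of $K$. The product rule along a segment gives
$$\Big|f(t,x+z)-f(t,x)-\int_0^1A(t,x+\lambda z)z\,d\lambda\Big|\le L|z|.\tag{3.1}$$
The right-hand side is the same for all mixtures, so only the switching matrices need to be controlled.

## 4 Splitting and chattering

Fix a closed set $Z\subseteq I\times\mathbb R^n$, and let $\Omega$ be its complement. Choose smooth functions $\chi_k:I\times\mathbb R^n\to[0,1]$ with compact supports that exhaust $\Omega$, such that $\chi_0=0$ and $\chi_{k+1}=1$ on $\operatorname{supp}\chi_k$.

We construct mixtures $\mathcal M_k$, with fields $f_k$ and switching matrices $A_k$. The mixture $\mathcal M_0$ has the single branch $g$, so $A_0=0$. Step $k\ge1$ uses a number $a_k$, the number $r_k=r(a_k/2)$, and positive parameters satisfying

- (P.1) $\sigma_k\le\rho_k\le2^{-k}$, $\ Q_k\ge R$, $\ \delta_k\le a_k$,
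- (P.2) $R^2/Q_k+2R\sigma_k+4n\delta_k\le\rho_kr_k$,
- (P.3) $4Q_k(2R\sigma_k+15\delta_k)\le2^{-k}$,
- (P.4) $120n\,\delta_k\le2^{-k}\sigma_kr_k$.

For any small $\rho_k$, these hold if we take $Q_k$ large, then $\sigma_k$ small, and then any sufficiently small $\delta_k$. We set
$$a_1=1,\qquad a_{k+1}=2^{-k}\delta_k\le a_k/2 .$$
Step $k$ consists of two operations. While describing them we omit the index $k$ from the parameters and from $\chi_k$.

**Splitting.** Let $\{\varphi_c\}$ be a $C^1$ partition of unity indexed by the points $c$ of a cubic grid, such that
$$\operatorname{supp}\varphi_c\subseteq c+\delta B,\qquad\sum_c|\nabla\varphi_c|\le C/\delta,\qquad\sum_c\varphi_c(x)\,c=x .$$
Products of quadratic B-splines have these properties.

Let $h$ be a branch of $\mathcal M_{k-1}$ with weight $\theta$. The field $\tilde h=(1-\rho)h+\rho\operatorname{st}(K)$ is $L$-Lipschitz in $x$. Define
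$$E(t,c)=(1-\sigma)\operatorname{Far}_Q(K(t,c))+\sigma\operatorname{st}(K(t,c))+4\delta B .$$
If $\tilde h(t,c)\in\operatorname{co}E(t,c)$, write it as a convex combination
$$\tilde h(t,c)=\sum_{j=0}^n\lambda_{cj}(t)\,v_{cj}(t)\tag{4.1}$$
with $v_{cj}(t)\in E(t,c)$. Otherwise take $v_{cj}(t)=\tilde h(t,c)$ and $\lambda_{cj}(t)=1/(n+1)$, so that (4.1) still holds. Since $\operatorname{Far}_Q$ has closed graph, the measurable selection theorem allows these choices to be measurable in $t$. In both cases
$$\operatorname{dist}\big(v_{cj}(t),K(t,c)^\sigma\big)\le4\delta.\tag{4.2}$$

Give $h$ the new weight $(1-\chi)\theta$, and add the branches
$$h_{cj}(t,x)=S(K(t,x),v_{cj}(t))\quad\text{with weights}\quad\chi\,\theta\,\varphi_c\,\lambda_{cj}.$$
Only finitely many of these weights are not identically zero, and we discard the rest. Doing this for every branch gives a mixture $\mathcal M'_k$, with field $f_k'$ and switching matrix $A_k'$.

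Put $h_c=\sum_j\lambda_{cj}h_{cj}$. For $|x-c|\le\delta$, (S.1), (4.1) and (4.2) give
$$|h_{cj}(t,x)-v_{cj}(t)|\le10\delta,\qquad|h_c(t,x)-\tilde h(t,x)|\le(10+L)\delta.\tag{4.3}$$
Restore the index $i$ of the branch, and let $e_i=\sum_c\varphi_ch_{i,c}-\tilde h_i$. Since $\sum_c\nabla\varphi_c=0$, a direct computation gives
$$f'_k=f_{k-1}+\chi\sum_i\theta_i(\tilde h_i-h_i+e_i),\qquad A'_k=A_{k-1}+H_k+J_k,\tag{4.4}$$
where
$$H_k=\sum_i(\tilde h_i-h_i+e_i)\otimes\nabla(\chi\theta_i),\qquad J_k=\chi\sum_i\theta_i\sum_c(h_{i,c}-\tilde h_i)\otimes\nabla\varphi_c .$$
By (4.3), $|J_k|\le C\chi$. With $\mathcal M_{k-1}$ fixed, both $f'_k-f_{k-1}$ and $H_k$ tend to zero uniformly as $\rho,\delta\to0$.

**Chattering.** Now let $h_1,\dots,h_M$ be the branches of $\mathcal M'_k$, and $\theta_1,\dots,\theta_M$ their weights. Put $\Theta_i=\theta_1+\dots+\theta_i$ and $\Theta_0=0$. Choose a smooth $1$-periodic function $\omega\ge0$, of mean $1$, that vanishes at distance more than $\beta$ from the integers. Define
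$$\gamma_i(t,x,u)=\int_{\Theta_{i-1}(t,x)}^{\Theta_i(t,x)}\omega(u-u')\,du' .$$
The $\gamma_i$ are nonnegative and have sum $1$. The mean of $\gamma_i$ in $u$ is $\theta_i$, and $\gamma_i=0$ wherever $\theta_i=0$. Outside a set of values of $u$ of measure at most $2M\beta$ per period, one of the $\gamma_i$ equals $1$.

The mixture $\mathcal M_k$ has the same branches as $\mathcal M'_k$, with the weights
$$\theta_i^k(t,x)=\theta_i(t,x)+w_i(t,x,Nt),\qquad w_i=\chi(\gamma_i-\theta_i).$$
Thus
$$f_k=f'_k+\sum_iw_i(t,x,Nt)h_i,\qquad A_k=A'_k+O_k,\qquad O_k=\sum_ih_i\otimes\nabla w_i(t,x,Nt).\tag{4.5}$$
For fixed $\beta$, the matrix $O_k$ is bounded independently of $N$. By Lemma 3.1, $\|f_k-f'_k\|_*$ and $\|O_k\|_*$ tend to zero as $N\to\infty$.

Chattering does not activate any inactive branch. Consequently:

- (A) If $\chi_k(t,x)=1$, every branch of $\mathcal M_k$ active at $(t,x)$ is one of the branches $h_{cj}$ created at step $k$, with $|x-c|\le\delta_k$.

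Note also that $f_k=f_{k-1}$ outside $\operatorname{supp}\chi_k$.

## 5 Estimates for the flows

For $k\ge2$, call $(t,x)$ *$k$-regular* if $\chi_{k-1}(t,x)=1$ and no $d_j(K(t,x))$ lies in $(a_{k+1},a_{k-1}]$.

**Lemma 5.1** *(i) At a $k$-regular point, $|J_k|\le C2^{-k}$.*

*(ii) At a $k$-regular point, every active branch $h$ of $\mathcal M_k$ satisfies $\Delta_{Q_k}(h,K)\le2^{-k}$.*

*(iii) Every point of $\Omega$ is $k$-regular for all large $k$, and $\sum_k|J_k|\le C$ everywhere.*

*Proof.* Fix a $k$-regular point and omit $t$. Lemma 2.2 gives $P\in\mathcal P(a_{k-1}/2)\subseteq\mathcal P(a_k/2)$ with
$$d_H(K(x),P)\le a_{k+1}=2^{-k}\delta_k .$$
Write $\Pi=\Pi_P$. Let $c$ be a grid point of step $k$ with $|x-c|\le\delta_k$. Both $K(x)$ and $K(c)$ are within $2\delta_k$ of $P$.

(i) Let $h$ be a branch of $\mathcal M_{k-1}$ active at our point. By (A), $h=S(K(\cdot),v)$, where $v$ was chosen at step $k-1$ at a grid point $c_0$ with $|x-c_0|\le\delta_{k-1}$. We have $d_H(K(c_0),P)\le2\delta_{k-1}$. By (4.2) and (2.1), $v$ is within $6n\delta_{k-1}$ of a point of depth $\sigma_{k-1}r_{k-1}$ in $P$.

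Apply Lemma 2.1 to $K(x)$ and to $K(c)$, with $\eta=2\delta_k$ and $b=6n\delta_{k-1}$. By (P.4),
$$|\Pi(h(x)-v)|+|\Pi(h(c)-v)|\le C2^{-k}\delta_k .$$
Since $\rho_k\le2^{-k}$ and the Steiner point is Lipschitz, it follows that
$$|\Pi(\tilde h(x)-\tilde h(c))|\le C2^{-k}\delta_k.\tag{5.1}$$

In the same way, each $v_{cj}$ is within $6n\delta_k$ of a point of depth $\sigma_kr_k$ in $P$. Lemma 2.1 gives $|\Pi(h_{cj}(x)-v_{cj})|\le C2^{-k}\delta_k$. Average over $j$, and use (4.1) and (5.1), to obtain
$$|\Pi(h_c(x)-\tilde h(x))|\le C2^{-k}\delta_k .$$
Both $h_c(x)$ and $\tilde h(x)$ belong to $K(x)$, so the component of their difference perpendicular to $P$ is at most $2a_{k+1}$. Hence $|h_c(x)-\tilde h(x)|\le C2^{-k}\delta_k$, and (i) follows from the formula for $J_k$.

(ii) We first check that $\tilde h(c)\in\operatorname{co}E(c)$ for every branch $h$ of $\mathcal M_{k-1}$. Write $\operatorname{co}E(c)=E_0+4\delta_kB$, where
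$$E_0=(1-\sigma_k)\operatorname{co}\operatorname{Far}_{Q_k}(K(c))+\sigma_k\operatorname{st}(K(c))\subseteq K(c).$$
By (2.2), $d_H(E_0,P)\le R^2/Q_k+2R\sigma_k+2\delta_k$. By (2.1), $\tilde h(c)$ is within $2n\delta_k$ of a point of depth $\rho_kr_k$ in $P$. Comparing support functions and using (P.2), we find $e\in E_0$ with $\Pi e=\Pi\tilde h(c)$. Both points lie in $K(c)$, so they differ by at most $4\delta_k$, as required.

Thus $v_{cj}\in E(c)$. By (4.3), $h_{cj}(x)$ is within $2R\sigma_k+14\delta_k$ of $\operatorname{Far}_{Q_k}(K(c))$. Now use (A), the Lipschitz bound for $\Delta_{Q_k}$, and (P.3).

(iii) All $J_k$ vanish on $Z$. At a point of $\Omega$, let $k_0$ be the first index with $\chi_{k_0}>0$. Then $J_k=0$ for $k<k_0$, and $\chi_{k-1}=1$ for $k\ge k_0+2$. Each of the numbers $d_0,\dots,d_{n-1}$ lies in at most two of the intervals $(a_{k+1},a_{k-1}]$. So the point is $k$-regular for all but at most $2n+2$ indices $k\ge k_0$. For those indices use $|J_k|\le C$, and for the others use (i). $\square$

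The next lemma is needed only for the convergence of derivatives.

**Lemma 5.2** *Let $\mathcal M_{k-1}$ be fixed. The quantity*
$$\sup_t\int_{\mathbb R^n}|D\Phi^{f_k}_{t,0}-D\Phi^{f_{k-1}}_{t,0}|\,dx$$
*can be made arbitrarily small by taking $\rho$ small, then $\delta$ small (given $Q,\sigma$), and then $N$ large (given $\beta$).*

*Proof.* We first show that $\|Df'_k-Df_{k-1}\|_{L^1}$ can be made small. In (4.4), the terms $\tilde h_i-h_i$ are $O(\rho)$ together with their derivatives. The terms $e_i$ are $O(\delta)$ and have Lipschitz constants at most $C$. It suffices to prove that $De_i\to0$ in $L^1_{\rm loc}$ as $\delta\to0$.

Omit $i$, and fix $t$, an integer $j$, and $a>0$. Let $X$ be the set of $x$ such that $K(t,x)$ has dimension $j$ and belongs to $\mathcal P(a)$. Countably many such sets cover $\mathbb R^n$. On $X$ the projection $\Pi_x=\Pi_{K(t,x)}$ is Lipschitz in $x$, because $K(t,x)$ contains a $j$-dimensional ball of radius $r(a)$.

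For small $\delta$ and $x\in X$, apply Lemma 2.1 with $P=K(t,x)$ and $\eta=0$ to the points $v$ in (4.1) with $|x-c|\le\delta$. It gives
$$e(x)=\Pi_xz_\delta(x),\qquad z_\delta=\sum_c\varphi_c\,\tilde h(t,c)-\tilde h(t,\cdot).$$
Passing to density points, we get $|De|\le|Dz_\delta|+c(a)|z_\delta|$ almost everywhere on $X$. Now $z_\delta\to0$ uniformly. Since the $\varphi_c$ reproduce affine functions, $Dz_\delta\to0$ wherever $\tilde h(t,\cdot)$ is differentiable. Dominated convergence proves the claim.

It remains to pass from fields to flows. Let $f^\nu$ and $f$ be either

- (a) split fields and $f_{k-1}$, with $f^\nu\to f$ uniformly and $Df^\nu-Df\to0$ in $L^1$, or
- (b) the chattering fields with $N=\nu\to\infty$, and $f'_k$.

In each case the fields have a common Lipschitz constant and agree outside a compact set. Their flows $\Phi^\nu_t$ from time $0$ are therefore uniformly bi-Lipschitz, agree with $\Phi_t$ outside a bounded set, and converge to it uniformly by (G.1). Approximation by continuous functions then shows that, for every bounded measurable $G$,
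$$G(t,\Phi^\nu_t(x))-G(t,\Phi_t(x))\to0\quad\text{in }L^1(dt\,dx).\tag{5.2}$$

By the theorems of Rademacher and Fubini, for almost every $x$ the matrix $D\Phi^\nu_t(x)$ is the fundamental solution for $M^\nu(t,x)=Df^\nu(t,\Phi^\nu_t(x))$. Define $M$ from $f$ in the same way. We claim that $\sup_t|\int_0^t(M^\nu-M)|\to0$ in measure with respect to $x$. In case (a) this follows from (5.2) and a change of variables. In case (b),
$$Df^\nu-Df=O_k+\sum_iw_i(t,x,\nu t)\,Dh_i ,$$
and $\|O_k\|_*\to0$. By (5.2), we may evaluate $Df$ and $Dh_i$ along $\Phi_t(x)$ instead of $\Phi_t^\nu(x)$. For fixed $x$, Lemma 3.1 then applies to $(t,y,u)\mapsto w_i(t,y,u)Dh_i(t,\Phi_t(x))$, which proves the claim. The lemma follows from (G.2) and bounded convergence. $\square$

**Proposition 5.3** *Let $0<\varepsilon\le1$, and suppose that an arbitrary $\eta_k>0$ is prescribed before each step $k$. The parameters can be chosen so that, for all $k\ge1$,*

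- *(E.1) $\|f_k-f_{k-1}\|_*\le\eta_k$,*
- *(E.2) $\sup_t\int|D\Phi^{f_k}_{t,0}-D\Phi^{f_{k-1}}_{t,0}|\,dx\le\eta_k$,*
- *(E.3) $Q_k\int_I\big[\chi_{k-1}(1-\max_i\theta^k_i)\big](t,y(t))\,dt\le2^{-k}$ for all $y\in\mathcal Y$,*
- *(E.4) $\operatorname{Lip}\Phi^{f_k}_{t,s}\le(1+\varepsilon)e^{C|t-s|}$ for all $s,t\in I$.*

*Proof.* We choose $\rho,Q,\sigma,\delta,\beta,N$ in this order. Section 4 and Lemma 5.2 give (E.1), (E.2), and also $|H_k|\le2^{-k}$. On $\operatorname{supp}\chi_{k-1}$ we have $\theta_i^k=\gamma_i(t,x,Nt)$. The function $\chi_{k-1}(1-\max_i\gamma_i)$ has mean at most $2M\beta$ in $u$. Subtracting its mean and applying Lemma 3.1 gives (E.3), for small $\beta$ and large $N$.

For $y,\tilde y\in\mathcal Y$ put
$$\bar O_k(t)=\int_0^1O_k\big(t,(1-\lambda)y(t)+\lambda\tilde y(t)\big)\,d\lambda ,$$
and let $W_k$ solve
$$\dot W_k=(\bar O_1+\dots+\bar O_k)W_k,\qquad W_k(0)=\mathrm{Id},$$
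with $W_0\equiv\mathrm{Id}$. Since $\mathcal Y$ is convex, the primitive of $\bar O_k$ is bounded by $\|O_k\|_*$. By (G.2), a large $N$ makes $|W_k-W_{k-1}|\le2^{-k}\varepsilon/3$ for all pairs of curves at once. Thus $|W_k-\mathrm{Id}|\le\varepsilon/3$, and so $|W_k(t)|\,|W_k(s)^{-1}|\le1+\varepsilon$.

By (4.4), (4.5) and Lemma 5.1(iii),
$$|A_k-(O_1+\dots+O_k)|\le C .$$
Let $y,\tilde y$ be integral curves of $f_k$, and $z=\tilde y-y$. Then (3.1) gives
$$|\dot z-(\bar O_1+\dots+\bar O_k)z|\le C|z| .$$
Hence $\zeta=W_k^{-1}z$ satisfies $|\dot\zeta|\le C|\zeta|$. Gronwall's inequality, in either direction of time, proves (E.4). $\square$

## 6 The selection theorem

**Theorem 6.1** *There is a constant $C$, depending only on $n$, with the following property. Let $K:I\times\mathbb R^n\to\mathcal K$ and a selection $g$ of $K$ be measurable in $t$ and $\ell(t)$-Lipschitz in $x$. Assume that $K(t,x)\subseteq\psi(t)B$, where $\ell$ and $\psi$ are integrable. Let $Z\subseteq I\times\mathbb R^n$ be closed, possibly empty, and let $\varepsilon>0$.*

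*Then there is a Lebesgue$\times$Borel measurable map $f$, with $f=g$ on $Z$ and $f(t,x)\in\operatorname{ext}K(t,x)$ off $Z$, such that:*

*(i) Every Cauchy problem for $\dot x=f(t,x)$ has a Carathéodory solution on $I$, which is unique both forward and backward in time.*

*(ii) For all $s,t\in I$ and $x,x'\in\mathbb R^n$,*
$$|\Phi^f_{t,s}(x)-\Phi^f_{t,s}(x')|\le(1+\varepsilon)\exp\Big(C\Big|\int_s^t\ell\Big|\Big)\,|x-x'| .$$

*(iii) For all $s,t\in I$,*
$$\sup_x|\Phi^f_{t,s}(x)-\Phi^g_{t,s}(x)|\le\varepsilon,\qquad\int_{\mathbb R^n}|D\Phi^f_{t,0}-D\Phi^g_{t,0}|\,dx\le\varepsilon .$$

*(iv) If $\xi:I\to\mathbb R^n$ is an integral curve of $g$ with graph in $Z$, then*
$$|\Phi^f_{t,s}(x)-\Phi^g_{t,s}(x)|\le\varepsilon|x-\xi(s)|^2 .$$

*Proof.* Assume $\varepsilon\le1$. Take $\int_0^t(\ell+\kappa(1+\psi))$ as a new time variable, with $0<\kappa\le1$. This change and its inverse are absolutely continuous, and it yields (N.1) and (N.2) with $R=1/\kappa$. For small $\kappa$, its effect on (ii) is absorbed by decreasing $\varepsilon$. So we may work under (N.1) and (N.2), with $\ell=1$.

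**Choice of the tolerances.** We carry out the construction of Proposition 5.3. After step $k$, let $\Lambda_k$ be a Lipschitz constant for $f_k$. For $y\in\mathcal Y$ put
$$f_k^y(t)=f_k(t,y(t)),\qquad\mu_k^y(t)=\mu_{K(t,y(t))}\big|_{Q_kB}\in C^0(Q_kB).$$
As $y$ ranges over the curves with $|y(0)|\le k$, these functions form compact subsets of the corresponding $L^1$ spaces. Let $\mathsf E_k$ be the operator that averages over each of $m_k$ equal subintervals of $I$. Choose $m_k\ge k$ so large that, for these curves,
$$Q_k\|f^y_k-\mathsf E_kf^y_k\|_{L^1}+\|\mu^y_k-\mathsf E_k\mu^y_k\|_{L^1}\le2^{-k}.\tag{6.1}$$

Let $\Lambda_*=2e^{CT}$ bound all the constants in (E.4), and let $b_k=\operatorname{dist}(\operatorname{supp}\chi_k,Z)\in(0,\infty]$. Put $Q_0=m_0=\Lambda_0=\eta_0=1$. Prescribe $\eta_{k+1}\le\eta_k/2$ so that
$$Q_km_ke^{\Lambda_kT}\eta_{k+1}\le\varepsilon\,2^{-k-1}\min\{1,(b_{k+1}/\Lambda_*)^2\}.\tag{6.2}$$
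Then $\|f_j-f_k\|_*\le2\eta_{k+1}$ for all $j\ge k$.

**Convergence along every curve.** Fix $y\in\mathcal Y$. The primitives of the bounded functions $f_k^y$ converge uniformly, so $f_k^y$ has a weak limit $w$. Moreover $\|\mathsf E_k(f_k^y-w)\|_{L^1}\le2m_k\eta_{k+1}$. By (6.1) and (6.2), the functions
$$4Q_k|f^y_k-\mathsf E_kw|+\|\mu_k^y-\mathsf E_k\mu_k^y\|_{C^0}\tag{6.3}$$
have summable integrals over $I$, and so they tend to zero almost everywhere. Lebesgue's differentiation theorem gives $\mathsf E_kw\to w$ almost everywhere. Hence $f_k^y(t)\to w(t)\in K(t,y(t))$ for almost every $t$.

**The limit is extreme.** Define the bounded measurable function
$$V(t)=\max\{|z|^2:\ w(t)\pm z\in K(t,y(t))\}.$$
It vanishes exactly when $w(t)$ is extreme. The parallelogram law gives $V\le\mu_k^y(q)-|w-q|^2$ for $|q|\le Q_k$. By Jensen's inequality,
$$\mathsf E_kV\le\mathsf E_k\mu_k^y(q)-|\mathsf E_kw-q|^2 .$$
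Minimizing over $q$, and using the convergence of (6.3), we obtain for almost every $t$
$$\mathsf E_kV(t)\le\Delta_{Q_k}\big(f_k^y(t),K(t,y(t))\big)+o(1).$$

Suppose $(t,y(t))\in\Omega$. This point is $k$-regular for all large $k$. Compare $f_k$ with the branch of largest weight. By Lemma 5.1(ii),
$$\Delta_{Q_k}(f_k,K)\le2^{-k}+8RQ_k\big(1-\max_i\theta_i^k\big).$$
By (E.3), the right-hand side tends to zero for almost all such $t$. Since $\mathsf E_kV\to V$ almost everywhere, $V(t)=0$ for almost all $t$ with $(t,y(t))\in\Omega$.

**Definition of $f$.** On $Z$ put $f=g$, which equals every $f_k$ there. On $\Omega$ put $f=\lim f_k$ wherever the limit exists and is an extreme point of $K$. At the remaining points let $f$ be the lexicographically largest point of $K$, which is extreme. The set $\{(v,K):v\in\operatorname{ext}K\}$ and the lexicographic maximum are Borel, so $f$ is measurable. We have shown that $f_k\to f$ almost everywhere along every $y\in\mathcal Y$. Therefore
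$$\|f-f_k\|_*\le2\eta_{k+1}.\tag{6.4}$$

**The flow.** By (G.1) and (6.2),
$$|\Phi^{f_k}_{t,s}(x)-\Phi^{f_{k-1}}_{t,s}(x)|\le\varepsilon\,2^{-k}\min\{1,(b_k/\Lambda_*)^2\}.\tag{6.5}$$
So the flows converge uniformly. By (6.4), the map $y\mapsto\int_s^tf(\tau,y(\tau))\,d\tau$ is a uniform limit of continuous maps on $\mathcal Y$. We may therefore pass to the limit in the integral equations, and the limit curves solve $\dot x=f(t,x)$.

Conversely, any solution on a subinterval extends to a member of $\mathcal Y$. By (G.1) and (6.4), it stays within $2e^{\Lambda_kT}\eta_{k+1}$ of the integral curve of $f_k$ with the same Cauchy datum. This bound tends to zero, which proves (i).

Statement (ii) follows from (E.4). Statement (iii) follows by summing (6.5) and (E.2).

For (iv), note that $\xi$ is an integral curve of every $f_k$. If $|x-\xi(s)|<b_k/\Lambda_*$, the integral curve of $f_{k-1}$ through $(s,x)$ avoids $\operatorname{supp}\chi_k$, so the left-hand side of (6.5) vanishes. Otherwise it is at most $\varepsilon2^{-k}|x-\xi(s)|^2$. Summing over $k$ completes the proof. $\square$

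## 7 Applications

Let $F$ have nonempty compact values, and suppose that $K=\operatorname{co}F$ satisfies the hypotheses of Theorem 6.1. This holds in particular if $F$ itself is measurable, integrably bounded and integrably Lipschitz. Recall that $\operatorname{ext}K\subseteq F$.

Statement (I) of the introduction follows by taking $Z=\emptyset$ and $g=\operatorname{st}(K)$, with $\ell$ replaced by $n\ell$. Statement (III) follows from (ii) and (iii) by interpolation, after enlarging $\ell$ to a Lipschitz bound for $g$. Statement (II) is the next result.

**Corollary 7.1** *Under these hypotheses, every trajectory $\xi$ of $\dot x\in F(t,x)$ on $I$ is an integral curve of a selection $f$ of $F$ with unique solutions and with*
$$\operatorname{Lip}\Phi^f_{t,s}\le2\exp\Big(C\Big|\int_s^t\ell\Big|\Big).$$
*In particular, the map that assigns to an initial point its set of trajectories has a selection through $\xi$ that is Lipschitz for the uniform norm.*

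*Proof.* Choose a measurable $u$ with $u=\dot\xi$ almost everywhere and $u(t)\in F(t,\xi(t))$ for all $t$. The field $g(t,x)=S(K(t,x),u(t))$ is $L\ell(t)$-Lipschitz, and $g(t,\xi(t))=u(t)$. Apply Theorem 6.1 with $Z$ equal to the graph of $\xi$. $\square$

The selections of $F$ with unique solutions and uniformly Lipschitz flow maps form a class that is closed under substitution on time intervals. By Corollary 7.1, this system of vector fields has exactly the same trajectories as the inclusion. Lipschitz dependence on finitely many parameters is obtained by adjoining them as states with zero velocity. Inclusions that are Lipschitz only on a ball or a tube, such as Example 1.1, are covered locally by first composing $F$ with the nearest-point projection onto the ball, or onto the sections of the tube.

We now return to the maximum principle. Let $\xi$ be a trajectory of $F$, and let $g$ be any integrably Lipschitz selection of $K$ having $\xi$ as an integral curve. Apply Theorem 6.1 with $Z$ the graph of $\xi$. After a change on a null set of times, $f$ is a selection of $F$. By (iv), $\Phi^g_{t,s}$ is a first-order Lipschitz approximation of $\Phi^f_{t,s}$ at $\xi(s)$, in the sense of [14], §2. So every Warga derivate container of $\Phi^g_{t,s}$ at $\xi(s)$ is a semidifferential of $\Phi^f_{t,s}$.

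The resulting adjoint inclusion is the one already obtained in [14]. What is new is its source: for our class of inclusions it comes from a single flow of bi-Lipschitz homeomorphisms, all of whose orbits are trajectories of $F$. Semidifferentials therefore suffice for the reference flow.

The convergence of the derivatives also gives a bang-bang principle for densities in the strong topology.

**Corollary 7.2** *Let $K$ and $g$ be as in Theorem 6.1. There are selections $f^\nu$ of $\operatorname{ext}K$, with uniformly bi-Lipschitz flows, such that for every $\varrho\in L^1(\mathbb R^n)$ and $t\in I$, the image of $\varrho\,dx$ under $\Phi^{f^\nu}_{t,0}$ converges in $L^1$ to its image under $\Phi^g_{t,0}$.*

*Proof.* Take $Z=\emptyset$ and $\varepsilon=1/\nu$. Write $\Phi^\nu$ and $\Phi$ for the two maps, and $\varrho_t$ for the density of the second image. After a change of variables, the $L^1$ distance is
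$$\int\Big|(\varrho_t\circ\Phi)\,|\det D\Phi|-(\varrho_t\circ\Phi^\nu)\,|\det D\Phi^\nu|\Big|\,dx .$$
The determinants are bounded and converge in measure. Approximating $\varrho_t$ by continuous functions with compact support shows that $\varrho_t\circ\Phi^\nu\to\varrho_t\circ\Phi$ in $L^1$. $\square$

Finally, we show that (III) fails for $p=\infty$ in Example 1.2. Consider any family of trajectories of $F$ on $[0,1]$, starting at the points $(0,0,0,y)$ and depending continuously on $y$ in the uniform norm. Let $\alpha(y)$ be the time during which the first two velocities are used. Then $\alpha(y)$ is the total variation of $x_1$, and $1-\alpha(y)$ is that of $x_2$. Both are lower semicontinuous in $y$, so $\alpha$ is continuous.

At time $1$ the third coordinate is $(2\alpha(y)-1)|y|$, whereas the flow of $g$ gives $y$. The difference vanishes at $y=0$. Divided by $|y|$, it tends to $2\alpha(0)-2$ as $y\downarrow0$ and to $2\alpha(0)$ as $y\uparrow0$. One of these limits has absolute value at least $1$. Hence
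$$\operatorname{Lip}\big(\Phi^f_{1,0}-\Phi^g_{1,0}\big)\ge1$$
for every selection $f$ of $F$ with a continuous flow. The range $p<\infty$ in (III) is therefore sharp.
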